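# Optimal signal strength for counting active nodes on tree structures

Claude

*Autonomous unpublished manuscript*

**Abstract.** Responses recorded at the leaves of a tree may change their distribution at a few nodes, called active nodes. The treeSeg method of Behr, Ansari, Munk, and Holmes estimates the number $k$ of these nodes, with guarantees for signals that are constant on long runs of the $n$ leaves. Here, we determine for every binary tree, up to an absolute constant, how strong the signal must be for $k$ to be recovered. If each segment has at least $m$ leaves and the success probabilities of different segments differ by at least $\delta$, the threshold is
$$m\delta^2\asymp\log(k+1)+\log N(m)+\log\log_2(2n/m),$$
where $N(m)$ is the largest number of disjoint clades with at least $m$ leaves each. One polynomial-time procedure attains this threshold without knowing $k$, $m$, or $\delta$. It overestimates $k$ with probability at most $\alpha$, for every signal and every sample size. The number of leaves it misclassifies is of order $k/\delta^2$, whatever the value of $n$.

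subgroup detection | minimax testing | tree structures | change-point detection

Phylogenies and dendrograms arrange samples into nested groups. When each sample also carries a response, one wants to know how many of these groups have a response distribution of their own. A useful answer should rarely report groups that do not exist, and it should find the true groups whenever the data allow.

Behr et al. (1) formalized this question and answered it with treeSeg, which builds on multiscale change-point inference (2). They assume that, in a fixed ordering of the leaves, each constant stretch of the signal has length at least $n\lambda$. The probability of overestimating $k$ is then asymptotically at most $\alpha$. If distinct success probabilities also differ by at least $\delta$, underestimation is exponentially unlikely and the active nodes are located up to $O(\log n)$ leaves.

For ordered data, the optimal detection conditions are known. The squared jump times the run length must exceed a multiple of $\log(n/\text{run length})$, and localization is then free of $\log n$ factors (3). Finite-sample lower confidence bounds for the number of changes can attain the sharp Gaussian constant (4). These results apply to a tree through an ordering of its leaves, but they ignore its shape and still require long runs. Methods for general graphs avoid the ordering at a cost proportional to $k$. On a tree, penalized least squares has denoising risk of order $k\log(n/k)$ (5). The partition recovery guarantee of ref. 6, which concerns two-valued signals, requires $m\delta^2\gg k\log n$. For shifts on phylogenies, ref. 7 proves an oracle inequality for model selection.

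Here, we give a condition that involves no ordering, is logarithmic in $k$, and is optimal for each individual tree.

> **Significance.** The evidence needed to count subgroups on a tree depends on the shape of the tree. We show that one easily computed quantity, the number of disjoint large clades, captures this dependence. Subgroups whose members are scattered across a drawing of the tree can be found at the same order of signal strength as contiguous ones.

## Results

The active nodes divide the tree into $k+1$ segments. Let $m$ be the number of leaves in the smallest segment and $\delta$ the smallest difference between the success probabilities of two segments. Put
$$\Lambda(k,m)=\log(k+1)+\log N(m)+\log\log_2(2n/m).\tag{1}$$
We construct an estimator $\hat k$, whose only tuning parameter is the level $\alpha$, and prove the following.

1. For every signal and every $n$, $\hat k\le k$ with probability at least $1-\alpha$ (Theorem 1).
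2. If $m\delta^2\ge C\{\Lambda(k,m)+\log(1/\alpha)\}$, then $\hat k<k$ has probability at most $e^{-cm\delta^2}$ (Theorem 2).
3. On every tree, no procedure succeeds uniformly when $m\delta^2$ is a small multiple of $\Lambda(k,m)$ (Theorem 3).
4. When $\hat k=k$, the accompanying segmentation misclassifies $O(k/\delta^2)$ leaves (Theorem 4).

**Dependence on the Tree.** We always have $\Lambda(k,m)\le3\log(2n/m)$. On a perfect tree, $N(m)$ is of order $n/m$, and the threshold is of order $\log(n/m)$. On a caterpillar, $N(m)=1$ for $m\ge2$, and the threshold drops to $\log(k+1)+\log\log_2(2n/m)$. Eq. **1** covers all shapes in between.

**Scattered Segments.** Take a perfect tree with $k$ tips. Attach to each tip an active clade with $m$ leaves and an inactive clade with $m/k$ leaves. The root segment has $m$ leaves, but in every drawing of the tree its runs have length at most $2m/k$. Guarantees based on run lengths therefore require $m\delta^2$ to be at least of order $k$. Theorem 2 requires only order $\log k$.

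## Discussion

Both gains come from the pairwise separation of the success probabilities, which is also assumed in ref. 1. First, a probability cannot return to an earlier value along a path, so long paths can be searched by bisection. Second, the $j$th closest probability to that of a given segment is at distance at least of order $j\delta$. The numbers of leaves that the other segments can wrongly absorb are therefore summable in $j$.

The results of refs. 2–4 need only neighboring values to differ, and our theorems do not replace them in that setting. Our constants are large and have not been optimized. The procedure shows which rate is attainable in polynomial time, and we make no claim that it outperforms treeSeg at practical sample sizes.

## Methods

**Model Assumptions.** Let $T$ be a fixed rooted binary tree. Number its leaves $1,\dots,n$ from left to right in any planar drawing. For a node $v$, let $T(v)$ be the subtree rooted at $v$ and $\mathrm{Off}(v)$ its set of leaves, called a clade.

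*Model 1.* We observe independent $Y_i\sim\mathrm{Bern}(p_i)$, $1\le i\le n$, where $p\in[0,1]^n$ is arbitrary.

Let $k(p)$ be the smallest $k$ for which
$$p_i=p_0+\sum_{j=1}^k c_j\mathbb 1\{i\in\mathrm{Off}(v_j)\},\qquad 1\le i\le n,$$
and fix one such representation. Deleting the edges above the active nodes $v_1,\dots,v_k$ leaves $k+1$ connected *segments*. The highest node of a segment is its *top*. By minimality, each segment $A$ contains a leaf, and $p$ has one value $\mu_A$ on its leaves. We write $\mu(v)=\mu_A$ for $v\in A$. Define
$$m(p)=\min_A\#\{\text{leaves in }A\},\qquad\delta(p)=\min_{A\ne B}|\mu_A-\mu_B|.$$
Signals in the class $\mathcal S_{\lambda,\delta}$ of ref. 1 satisfy $m(p)\ge n\lambda$ and $\delta(p)\ge\delta$.

**Multiscale Segmentation by Sweeps.** The procedure passes candidate probabilities up the tree, in the manner of Fitch's parsimony algorithm (8). It removes them by sequential tests in the spirit of Page (9), with thresholds that depend on the scale as in refs. 2 and 10. Only odd-numbered leaves are used to compute $\hat k$. All ties are broken by the leaf order.

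Let
$$g(m)=1+\lfloor\log_2(n/m)\rfloor+\lfloor\log_2N(m)\rfloor,$$
and let $\mathcal M$ consist of the smallest element of each level set of $g$ on $\{1,\dots,n\}$. For $m\in\mathcal M$ with $m\ge1200$, let $w$ be the largest power of 8 with $1200w\le m$, and put $h=100w$. For each $z\in\{2,4,8,\dots\}$ with $z\le w$, we run one *trial* with resolution $\eta=\sqrt{z/w}$. A trial uses two devices.

A *monitor* with center $\theta$ receives a stream of responses. For each level $r=0,\dots,\log_8w$, it divides its stream into consecutive windows of length $w8^{-r}$. It dies as soon as a completed window of level $r$ has an average farther than $4^{r+1}\eta$ from $\theta$.

A *sweep* with a set $X$ of unread leaves visits children before parents. Each node ends with a set of live monitors and a *pool* of unread leaves, at least one of which is empty. A leaf $i$ has no monitors and has pool $X\cap\{i\}$. An inner node inherits the monitors and pools of both children. While it has both a live monitor and a nonempty pool, it removes a leaf from the pool, reads the response, and feeds it to all its live monitors. Steps 2 and 3 specify where monitors are started.

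*Step 1: screening.* Call $v$ heavy if $|\mathrm{Off}(v)|\ge m$. The heavy nodes form a subtree with $N(m)$ tips. Removing the two edges below each of its branch nodes splits it into $2N(m)-1$ vertical chains. Attach each odd leaf to its lowest heavy ancestor, and list the leaves of each chain from bottom to top.

Cut each list into consecutive blocks $U_0,R_1,U_1,\dots,R_t,U_t$. All have length $h$, except that $U_t$ has length in $[h,3h)$. A list shorter than $3h$ is a single block $U_0$. Read all the blocks $R_j$. Starting from $[1,t]$, treat an index interval $[a,b]$ as follows.

- If $b-a<4$, stop.
- Otherwise, if the averages on $R_a,R_{a+1},R_{b-1},R_b$ are within $2\eta$ of one another, discard $U_{a+2},\dots,U_{b-2}$ and stop.
- Otherwise, split $[a,b]$ into two disjoint halves and treat both.

Let $X$ be the union of the blocks $U_j$ that were not discarded.

*Step 2: discovery.* Sweep $T$ with $X$. If a node $v$ has at least $76w$ pooled leaves after feeding, a *birth* occurs at $v$. Read $w$ of these leaves, and start at $v$ a monitor whose center $\theta$ is their average.

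Let $u$ be a lowest node whose clade contains at least $25w$ of the remaining pooled leaves. It contains fewer than $50w$ of them. Set aside, unread, two *cores* of $25w$ pooled leaves each. The lower core lies in $\mathrm{Off}(u)$ and has *root* $u$. The upper core lies outside $\mathrm{Off}(u)$ and has root $v$. Then empty the pool. We call $u$ the *anchor* of the birth.

After the sweep, go through the births in order. Keep a birth if its center differs by more than $12\eta$ from all centers kept before. Let $J$ be the number kept.

*Step 3: verification.* Check each core of each kept birth as follows. If the core has root $\rho$, sweep $T(\rho)$ with the leaves of the core, allowing no births. At each root in $T(\rho)$ of a core of another kept birth, start a new monitor with the center of that birth. The pools at these nodes are empty (*SI Appendix*, section C).

The check passes if the final pool at $\rho$ has at least $w$ leaves and the average of the first $w$ is within $2\eta$ of the center of the core's own birth. The trial is *accepted* if all $2J$ checks pass and
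$$e^z\ge400J^2g(m)^2/\alpha.\tag{2}$$

*Output.* Let $\hat k$ be the maximum of 0 and the values $J-1$ of all accepted trials. If $\hat k\ge1$, take any trial attaining this maximum, with anchors $u_0,\dots,u_{\hat k}$, centers $\theta_0,\dots,\theta_{\hat k}$, and resolution $\eta$. A labeling $\ell$ of the nodes by $0,\dots,\hat k$ is *admissible* if each set $\ell^{-1}(j)$ is connected and contains $u_j$. The estimated segmentation is
$$\hat\ell\in\operatorname*{argmin}_{\ell\text{ admissible}}\ \sum_{i\text{ even}}(Y_i-\theta_{\ell(i)})^2.\tag{3}$$
The whole procedure takes $O(n^2\log^2n)$ arithmetic operations (*SI Appendix*, section G).

**Statistical Guarantees.** Fix $\alpha\in(0,1)$. The first theorem removes both the limit in $n$ and the minimal scale from theorem 1 of ref. 1.

**Theorem 1.** *For every binary tree and every $p\in[0,1]^n$,*
$$\mathbf P_p(\hat k>k(p))\le\alpha.$$

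The next two theorems are the main result.

**Theorem 2.** *There are absolute constants $C,c>0$ such that the following holds on every binary tree. If $k(p)\ge1$ and*
$$m(p)\delta(p)^2\ge C\{\Lambda(k(p),m(p))+\log(1/\alpha)\},\tag{4}$$
*then*
$$\mathbf P_p(\hat k<k(p))\le e^{-c\,m(p)\delta(p)^2}.$$

On $\mathcal S_{\lambda,\delta}$, this gives theorem 2 of ref. 1 with exponent $c\lambda\delta^2n$.

For $E>0$, let
$$\mathcal P(k,m,E)=\{p:\ 1\le k(p)\le k,\ m(p)\ge m,\ m(p)\delta(p)^2\ge E\}.$$
Since $\Lambda$ is monotone in both arguments, Theorem 2 applies to all of this class when $E\ge C\{\Lambda(k,m)+\log(1/\alpha)\}$. No tree allows a smaller order than $\Lambda(k,m)$.

**Theorem 3.** *There is an absolute constant $c_0>0$ such that the following holds on every binary tree. Let $k,m\ge1$ be integers with $(k+2)m\le n$ and $m\ge\Lambda(k,m)$. If an estimator $\tilde k$ satisfies $\mathbf P_p(\tilde k>k(p))\le\alpha$ whenever $m(p)\ge m$, then*
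$$\sup_{p\in\mathcal P(k,m,c_0\Lambda(k,m))}\mathbf P_p(\tilde k<k(p))\ge\tfrac34-\alpha.$$

The condition $m\ge\Lambda(k,m)$ ensures that the critical difference $\delta$ fits within $[0,1]$. We turn to localization.

**Theorem 4.** *Let $k=k(p)\ge1$ and $t>0$. With probability at least $1-\alpha-e^{-t}$, either $\hat k<k$ or all of the following hold: $\hat k=k$, the anchors lie in different segments, $|\theta_j-\mu(u_j)|\le3\eta$ for all $j$, and*
$$\sum_{i=1}^n\big(\mu(u_{\hat\ell(i)})-p_i\big)^2\le412k+144t.\tag{5}$$

Under Eq. **5**, at most $(412k+144t)/\delta(p)^2$ leaves are assigned to a wrong segment. For fixed $\lambda$, $\delta$, and confidence level, this replaces the $O(\log n)$ error in theorem 4 of ref. 1 by $O(1)$.

That theorem is stated with a failure probability exponentially small in $n$. We do not claim this, and it is unattainable in general for $O(\log n)$ misclassified leaves. On a caterpillar, two signals with values $1/4$ and $3/4$ whose boundaries are $r$ leaves apart have likelihood ratio at most $3^r$. An outcome of probability $1/2$ under one signal therefore has probability at least $3^{-r}/2$ under the other.

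Theorems 2 and 4 together give a finite-sample confidence set.

**Corollary.** *Let $\mathcal H$ be the set of signals $q$ with $k(q)=\hat k$ for which the assertions of Theorem 4 about the anchors, the centers, and Eq.* **5** *hold with $t=\log(1/\alpha)$. Under Eq.* **4**,
$$\mathbf P_p(p\in\mathcal H)\ge1-2\alpha-e^{-c\,m(p)\delta(p)^2}.$$

The proofs of Theorems 1, 2, and 4 apply without change to independent responses in $[0,1]$ with means $p_i$.

## SI Appendix

### A. Concentration

Put $\varepsilon_i=Y_i-p_i$. Hoeffding's lemma (11) states that $\mathbf Ee^{s\varepsilon_i}\le e^{s^2/8}$ for all real $s$.

Within a trial, each leaf is read at most once. The choice of the next leaf, and whether it enters a given batch, depends only on earlier readings. Hence the running product of $e^{s\varepsilon_i-s^2/8}$ over a batch is a supermartingale. It follows that a batch of prescribed length $b$ is completed with $|b^{-1}\sum\varepsilon_i|>a$ with probability at most $2e^{-2ba^2}$. The same holds conditionally on the earlier steps of the trial.

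Call a completed window of level $r$ *accurate* if the average of its $\varepsilon_i$ is at most $4^r\eta$ in absolute value. This fails with probability at most $2e^{-2^{r+1}z}$.

The other batches are the blocks $R_j$, the samples read at births, and the final samples of checks. Each has length at least $w$. Call such a batch accurate if the average of its $\varepsilon_i$ is at most $\eta$ in absolute value. This fails with probability at most $2e^{-2z}$. A sweep or check is accurate if all its batches are.

A monitor that receives at most $sw$ responses has an inaccurate window with probability at most
$$\sum_{r\ge0}s8^r\cdot2e^{-2^{r+1}z}\le2se^{-2z}\sum_{r\ge0}(8e^{-2z})^r\le4se^{-2z},\tag{S1}$$
since $z\ge2$. A check has at most $2J-2$ monitors, each with $s=25$, and one final sample. Thus, conditionally on Steps 1 and 2,
$$\mathbf P(\text{some check is inaccurate})\le400J^2e^{-2z}.\tag{S2}$$

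### B. Properties of a Sweep

**Lemma 1.** *Consider an accurate sweep and a node $v$ such that every top strictly below $v$ ends with an empty pool. The part of the sweep on $T(v)$ has the following properties.*

(a) *A leaf that is pooled at a node belongs to the segment of that node.*

(b) *A monitor started in a segment $A$, with center within $3\eta$ of $\mu_A$, does not die at a node of $A$.*

(c) *Suppose that $\delta(p)\ge15\eta$ and that every center is within $\eta$ of the value of the segment in which its monitor was started. Then at most $24w$ leaves of any segment $A$ are fed to monitors started outside $A$.*

*Proof.* (a) By assumption, no pooled leaf is passed across the edge above a top.

(b) Since $A$ is connected, (a) shows that the monitor receives only leaves of $A$ until it leaves $A$. Its window averages of level $r$ are then within $3\eta+4^r\eta\le4^{r+1}\eta$ of its center.

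(c) Let $B$ be the segment with the $j$th closest value above $\mu_A$, or the $j$th closest value below it. Then $|\mu_B-\mu_A|\ge15j\eta$. Put $r=\lfloor\log_4j\rfloor$. Since $4^r\le j\le1/\eta\le\sqrt w$, we have $8^r\le w$, so level $r$ exists.

Consider a monitor started in $B$. A window of level $r$ consisting of leaves of $A$ has an average whose distance from the center is at least
$$15j\eta-\eta-4^r\eta>4^{r+1}\eta.$$
Such a window kills the monitor. The upward path of the monitor meets $A$ in a subpath, so by (a) the leaves of $A$ are consecutive in its stream. It therefore receives at most $2w8^{-r}$ of them.

All monitors from $B$ that reach $A$ first pass through the top of $B$. From there they receive the same leaves as long as they live. The bound for the last survivor thus applies to all of them together. There are $3\cdot4^r$ values of $j$ for each $r$, so the total is at most
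$$2\sum_{r\ge0}3\cdot4^r\cdot2w8^{-r}=24w.\qquad\square$$

### C. Proof of Theorem 1

The *region* of a core is the union of the paths from its leaves to its root. Within a trial, all regions are disjoint. The two regions of one birth are disjoint because the lower one lies in $T(u)$ and the upper one avoids $T(u)$. For different births, start at any node of a region and move upward. The first node that ended Step 2 with an empty pool is the node of the birth, so each node of a region determines that birth.

Consequently, the root of another core in $T(\rho)$ has no leaf of the checked core below it. Its pool in the check is empty, as claimed in Step 3.

**Lemma 2.** *Suppose that all checks of a trial are accurate and pass. Then $J\le k(p)+1$. If equality holds, the anchors lie in different segments, and each center is within $3\eta$ of the value at its anchor.*

*Proof.* Call a kept birth *matched* if one of its two roots lies in a segment whose value is within $3\eta$ of its center. Choose one such segment and match it to the birth. Different births receive different segments, because their centers differ by more than $12\eta$.

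Consider a core with root $\rho$, belonging to a birth with center $\theta$. We first prove the following claim.

> $(*)$ If every top in the region of the core, other than $\rho$, belongs to a segment matched to another birth, then $|\mu(\rho)-\theta|\le3\eta$.

We show by upward induction that every top $y$ strictly below $\rho$ ends the check with an empty pool. If $y$ is outside the region, no leaf of the core lies below it. Otherwise, a monitor with center within $3\eta$ of $\mu(y)$ was started in the segment of $y$. By the induction hypothesis and Lemma 1(b), this monitor is still alive after $y$ is processed. The pool of $y$ is then empty.

Lemma 1(a) now shows that the final pool at $\rho$ lies in the segment of $\rho$. The average of the final sample is within $\eta$ of $\mu(\rho)$ and within $2\eta$ of $\theta$. This proves $(*)$.

Suppose that $s$ births are unmatched. By $(*)$, each of their $2s$ disjoint regions contains the top of an unmatched segment. Hence
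$$k(p)+1\ge(J-s)+2s=J+s.$$
This gives $J\le k(p)+1$. If equality holds, then $s=0$ and every segment is matched.

In that case, consider a birth with center $\theta$, anchor $u$, upper root $v$, and matched segment $A$. If $u\in A$, then $|\mu(u)-\theta|\le3\eta$. Otherwise $v\in A$, so the top of $A$ is not in the lower region, and $(*)$ gives the same inequality. The separation of the centers now puts the anchors in different segments. $\square$

Let $\mathcal G$ be the event that all checks are accurate in every trial satisfying Eq. **2**. The function $g$ takes distinct positive integer values on $\mathcal M$. By Eq. **S2**,
$$\mathbf P(\mathcal G^c)\le\sum_{m\in\mathcal M}\sum_z\frac{\alpha e^{-z}}{g(m)^2}\le\alpha\,\frac{\pi^2}{6}\,\frac{e^{-2}}{1-e^{-1}}\le\alpha.$$
On $\mathcal G$, Lemma 2 gives $\hat k\le k(p)$. $\square$

### D. Proof of Theorem 2

Write $k=k(p)$, $m_*=m(p)$, $\delta=\delta(p)$, and $\Lambda=\Lambda(k,m_*)$. Choose $m\in\mathcal M$ with $g(m)=g(m_*)$. Both rounded logarithms in $g$ are nonincreasing, so each takes the same value at $m$ and $m_*$. Together with $N(m_*)\le n/m_*$, this gives
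$$m_*/2<m\le m_*,\qquad N(m)\le2N(m_*),\qquad g(m)\le2\log_2(2n/m_*).$$

Let $z$ be the largest power of 2 with $225z\le w\delta^2$. For large enough $C$, Eq. **4** ensures that $(m,z)$ defines a trial. In this trial,
$$w>m_*/19200,\qquad\delta\ge15\eta,\qquad z\ge10^{-7}m_*\delta^2.\tag{S3}$$
Put $Q=2N(m)+2k\log_2(n/h)$. Since $h>m_*/192$, we have $k+1\le Q\le16e^\Lambda$.

**Lemma 3.** *With probability at least $1-8Qe^{-2z}$, the set $X$ from Step 1 has at most $15hQ$ leaves and contains at least $h$ leaves of every segment.*

*Proof.* We first describe the lists. The leaves of a segment $A$ form at most $k+1$ intervals of $\{1,\dots,n\}$. Since $\delta\le1/k$, we have $m_*\ge w\ge450k^2\ge2(k+1)$. Thus $A$ has at least $(m_*-k-1)/2\ge m_*/4\ge3h$ odd leaves.

Every top is heavy, so each leaf lies in the same segment as the heavy node to which it is attached. A segment therefore occupies at most one run in each list. Over all lists there are at most $k$ changes of segment, because each uses a different deleted edge.

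If a run is neither first nor last in its list, its segment contains neither end of the chain. All heavy nodes of that segment then lie in the chain. The run contains all odd leaves of the segment and has length at least $3h$.

Call an index interval $[a,b]$ mixed if the list changes segment between the beginning of $R_a$ and the end of $R_b$. Consider the deterministic hierarchies obtained by repeated halving. At each depth they contain at most $k$ mixed intervals in total. Intervals with $b-a\ge4$ occur at no more than $\log_2(n/h)$ depths.

Let $\mathcal I$ consist of the initial intervals and the halves of all mixed intervals with $b-a\ge4$. This family is deterministic, and $|\mathcal I|\le Q$. With probability at least $1-8Qe^{-2z}$, the four blocks used by each test in $\mathcal I$ are accurate. We work on this event.

An unmixed interval of $\mathcal I$ is never split, so only intervals of $\mathcal I$ are visited. Each interval at which the recursion stops retains at most four of $U_a,\dots,U_b$. Each list also retains $U_0$. Hence $|X|\le5Q\cdot3h$.

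Suppose that blocks are discarded at $[a,b]$. At least one of $R_a,R_{a+1}$ lies within a single segment, since otherwise an interior run would be shorter than $3h$. The same holds for $R_{b-1},R_b$. The values of these two segments differ by at most $4\eta<\delta$, so the segments coincide. This segment contains all the discarded blocks and also $U_{a+1}$, which is retained. Every segment that loses a discarded block thus keeps at least $h$ leaves.

Finally, consider a segment that loses no discarded block. If it meets no block $R_j$, it keeps all its odd leaves. Otherwise, the run that meets $R_j$ contains $U_0$, contains $U_t$, or has length at least $3h$. In each case at least $h$ of its leaves lie in the $U$ blocks. $\square$

Assume the conclusion of Lemma 3. Then $|X|\le1500Qw$, and Step 2 has at most $20Q$ births. By Eq. **S1**, its sweep is accurate except with conditional probability at most $20Q(6000Q+2)e^{-2z}$. Assume that it is accurate.

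We prove by upward induction over the tops that each segment has a birth and each top ends with an empty pool. Let $y$ be the top of $A$, and suppose the assertion holds strictly below $y$. By Lemma 1(a), every birth in $T(y)$ uses only leaves of its own segment. Its center is then within $\eta$ of the value of that segment, so Lemma 1(c) applies.

Suppose that $A$ had no birth. Each leaf of $X\cap A$ would either be fed to a monitor started outside $A$ or remain in the pool of $y$. This would give
$$|X\cap A|<24w+76w=h,$$
contrary to Lemma 3. Hence $A$ has a birth. Its monitor survives at $y$ by Lemma 1(b), so the pool of $y$ is empty. This completes the induction.

Centers from the same segment differ by at most $2\eta$, and centers from different segments differ by at least $13\eta$. Exactly one birth per segment is therefore kept, and $J=k+1$.

By Eq. **S2**, all checks are accurate except with conditional probability at most $400Q^2e^{-2z}$. The region of each core lies within one segment $A$, so Lemma 1 applies at its root. All monitors in its check start outside $A$, with centers within $\eta$ of the values of their own segments. By Lemma 1(c), at least $25w-24w=w$ leaves remain. The average of the final sample and the center of the birth are both within $\eta$ of $\mu_A$. Every check thus passes.

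The exceptional probabilities add up to at most $C'e^{2\Lambda-2z}$, with $C'$ absolute. Also, $J^2g(m)^2\le4e^{2\Lambda}$. For large enough $C$, Eqs. **4** and **S3** imply both Eq. **2** and $C'e^{2\Lambda}\le e^z$. The trial is therefore accepted with $J=k+1$ with probability at least $1-e^{-z}$. The theorem follows with $c=10^{-7}$. $\square$

### E. Proof of Theorem 3

We use the second-moment method for mixtures (12). If $\mathbf P_1,\dots,\mathbf P_M$ have likelihood ratios $L_j$ with respect to $\mathbf P_0$, their uniform mixture $\bar{\mathbf P}$ satisfies
$$\mathrm{TV}(\bar{\mathbf P},\mathbf P_0)\le\tfrac12\sqrt{\chi^2},\qquad\chi^2=M^{-2}\sum_{i,j}(\mathbf E_0L_iL_j-1).$$
Put $E=c_0\Lambda(k,m)$ with $c_0\le1/16$, so that $E\le m/16$. We give one construction for each term of Eq. **1**. Each uses the fact that a lowest node with at least $s$ leaves below it has fewer than $2s$.

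*Disjoint clades.* Suppose that $M_1=N(m)\ge2$. Choose $M_1$ disjoint clades $D_j$ with sizes in $[m,2m)$. Let $\mathbf P_0$ correspond to $p\equiv1/2$, and let $\mathbf P_j$ correspond to $1/2+\sqrt{E/m}\,\mathbb 1_{D_j}$. These alternatives lie in $\mathcal P(k,m,E)$ because $n\ge3m$. The terms with $i\ne j$ vanish, and
$$\chi^2\le\{(1+4E/m)^{2m}-1\}/M_1\le(e^{8E}-1)/M_1.$$

*Clades of different sizes.* This adapts the geometric-scale construction for a single change point (3). Let $M_2=1+\lfloor\log_4(n/(3m))\rfloor\ge1$. For $1\le j\le M_2$, put $s_j=4^{j-1}m$ and choose a clade $D_j$ with size in $[s_j,2s_j)$. Keep $\mathbf P_0$, and use the alternatives $1/2+\sqrt{E/s_j}\,\mathbb 1_{D_j}$. They lie in $\mathcal P(k,m,E)$ because $n\ge3s_j$. By convexity,
$$\mathbf E_0L_iL_j-1\le e^{8E2^{-|i-j|}}-1\le2^{-|i-j|}(e^{8E}-1).$$
Hence $\chi^2\le3(e^{8E}-1)/M_2$.

*Many segments.* Suppose that $M_3=\lfloor(k/7)^{1/3}\rfloor\ge1$. Put $s=M_3^2m$, so that $n\ge7M_3s$. Repeat the following $M_3$ times. Remove a lowest subtree with at least $3s$ remaining leaves, and split it by cutting off a lowest subtree with at least $s$ of them.

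Each round removes fewer than $6s$ leaves and produces two adjacent connected sets with at least $s$ leaves each. The lower set has fewer than $2s$ leaves. At least $s$ leaves remain at the end.

Give the resulting $2M_3+1$ sets the values $1/4+i\sqrt{E/s}$, $0\le i\le2M_3$, with consecutive values within each pair. All values lie in $[1/4,3/4]$. This signal has $2M_3\le k$ active nodes and lies in $\mathcal P(k,m,E)$. Let $\mathbf P_0$ be its law.

Obtain $\mathbf P_j$ by giving the lower set of pair $j$ the value of its partner. These signals have $2M_3-1$ active nodes, and their segments have at least $m$ leaves. The modified sets are disjoint, so
$$\chi^2\le\{(1+16E/(3s))^{2s}-1\}/M_3\le(e^{11E}-1)/M_3.$$

*Conclusion.* Use the available construction with the largest number $M$ of mixture components. The definitions of $M_1,M_2,M_3$ give $\Lambda(k,m)\le C''\log(eM)$, with $C''$ absolute. Choose $c_0$ so that $\gamma=11c_0C''\le1/(12e)$. Then
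$$\chi^2\le3\{(eM)^\gamma-1\}/M\le3e\gamma\le1/4,$$
and the total variation distance is at most $1/4$.

Each construction compares signals having some number $k'$ of active nodes with signals in $\mathcal P(k,m,E)$ having $k'+1$. The event $\{\tilde k>k'\}$ has probability at most $\alpha$ under the former. Its average probability under the latter is thus at most $\alpha+1/4$. $\square$

### F. Proof of Theorem 4

The event $\mathcal G$ of section C depends only on the odd leaves. Condition on their responses, and suppose that $\mathcal G$ holds and $\hat k=k$. Lemma 2 gives the assertions about the anchors and centers. In particular, the true segmentation defines an admissible labeling $\ell_0$.

For a labeling $\ell$, put $d_i(\ell)=\theta_{\ell(i)}-\theta_{\ell_0(i)}$. If $d_i\ne0$, then $|d_i|>12\eta$, so $|p_i-\theta_{\ell_0(i)}|\le3\eta\le|d_i|/4$. Therefore
$$(Y_i-\theta_{\ell(i)})^2-(Y_i-\theta_{\ell_0(i)})^2=d_i^2-2d_i(Y_i-\theta_{\ell_0(i)})\ge d_i^2/2-2d_i\varepsilon_i.$$
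Define $\xi_i(\ell)=d_i(\ell)\varepsilon_i-d_i(\ell)^2/8$, which satisfies $\mathbf Ee^{\xi_i(\ell)}\le1$. Comparing $\hat\ell$ with $\ell_0$ in Eq. **3** gives
$$\sum_{i\text{ even}}d_i(\hat\ell)^2\le8Z,\qquad Z=\max_{\ell\text{ admissible}}\sum_{i\text{ even}}\xi_i(\ell).\tag{S4}$$

Let $S$ be the smallest connected subgraph containing the anchors. Its anchors and its nodes of degree three divide it into at most $2k$ paths. Every label class contains an anchor, so an admissible labeling changes only across edges of $S$, and at most once on each path. Each leaf has the label of its nearest node in $S$.

Fix the set of paths on which the label changes. There are at most $4^k$ choices, and each determines the labels of all path endpoints. The even leaves nearest to endpoints then contribute a sum $Z_0$ that involves no further choice, and $\mathbf Ee^{Z_0/4}\le1$.

List the even leaves nearest to the interior of a path in their order along the path. A prefix has the label of one endpoint, and the remaining suffix has the label of the other. Their contribution is at most $Z'+Z''$, where $Z'$ is the largest prefix sum under the first label and $Z''$ is the largest suffix sum under the second. Empty sums are allowed.

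The maximal inequality for nonnegative supermartingales gives $\mathbf P(Z'\ge x)\le e^{-x}$, and likewise for $Z''$. Hence $\mathbf Ee^{Z'/2}\le2$ and $\mathbf Ee^{Z''/2}\le2$. By the Cauchy–Schwarz inequality, $\mathbf Ee^{(Z'+Z'')/4}\le2$. Different paths and $Z_0$ involve disjoint sets of leaves, so
$$\mathbf Ee^{Z/4}\le4^k2^{2k}=16^k.$$
By Markov's inequality and Eq. **S4**, with probability at least $1-e^{-t}$,
$$\sum_{i\text{ even}}d_i(\hat\ell)^2\le32(k\log16+t)\le89k+32t.$$

Each of $\hat\ell$ and $\ell_0$ changes at most $2k$ times along the leaf order. Thus $d_i(\hat\ell)$ is constant on each of at most $4k+1$ intervals. In each interval, odd leaves outnumber even leaves by at most one, and $|d_i|\le1$. It follows that
$$\sum_{i=1}^nd_i(\hat\ell)^2\le2(89k+32t)+4k+1\le183k+64t.$$
Finally, $|\mu(u_{\hat\ell(i)})-p_i|\le\frac32|d_i(\hat\ell)|$. Both sides vanish for a correct label, and for an incorrect label the left side is at most $|d_i(\hat\ell)|+6\eta$. This proves Eq. **5**. $\square$

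### G. Computation

There are $O(\log^2n)$ trials. In each trial, a leaf is read at most once and is fed to at most $n$ monitors. The nested window sums of a monitor are updated in constant amortized time. The tree is traversed at most $O(n)$ times, so a trial costs $O(n^2)$ operations.

A labeling is admissible exactly when every anchor has its own label and, at every edge where the label changes, each of the two labels has its anchor on its own side of the edge. These conditions are local. Eq. **3** is therefore solved by dynamic programming over pairs of a node and a label, in $O(n\hat k)$ operations.
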